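# A Short Soundness Proof for Model-Based Robustness Certificates through Trajectory Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the soundness theorem of Yang, Anderson and Chaudhuri for CAROL, which certifies the adversarial reward of a policy by abstract interpretation of a learned model. The proof replays the attacked episode inside the model and drops every disturbance that the verifier does not cover. The verifier's bound always holds for the replay, so a single scalar recursion gives the theorem. For norm-ball attacks, the argument also improves the failure factor from $1-(1-\delta_E)^T$ to $\delta_E$. Two examples show that the explicit constant in the original appendix is not valid in every case. We give a corrected constant, which is no larger for norm-ball attacks when the policy's Lipschitz bound is at least one.

## 1 Introduction

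A reinforcement learning (RL) agent can lose much of its reward when an adversary perturbs its observations [2]. Certifying that this will not happen is difficult when the environment is unknown. The CAROL framework of Yang, Anderson and Chaudhuri [1] learns a model of the environment, widens its predictions by an error tolerance, and runs an abstract interpreter [3] on the result. Their main theorem bounds how far this certificate can overstate the true adversarial reward.

The original proof splits into two cases. One induction bounds the probability that the true trajectory stays inside the abstract trace. A second bounds the drift in the remaining case. The two cases are then recombined in expectation.

We never ask whether the true trajectory lies in the trace. Instead, we build a *replay* of it that lies there by construction, and pay only for the disturbances that the replay drops. Our contributions are:

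- A proof of the soundness theorem that uses one auxiliary trajectory, one recursion, and Chebyshev's inequality.
- A sharper bound for norm-ball attacks, whose model-error term is attained in an example.
- A correction of the explicit constant in [1], with examples showing that it is needed.

## 2 Background

**State-Adversarial MDPs.** States and actions lie in normed spaces $\mathbb R^k$ and $\mathbb R^m$. Pairs carry the norm $\|(s,a)\|=\max(\|s\|,\|a\|)$. An episode starts from $s_0\sim\mathcal S_0$ and earns $\sum_{i<T}r(s_i,a_i)$. An adversary is a map $\nu$ with $\nu(s)\in B(s)$, where $B$ is a given perturbation map. The policy sees $\nu(s_i)$, while the environment evolves from $s_i$. All maps are measurable, and $\nu$ need not be continuous.

As in [1], noise is additive. At step $i$, the policy, the environment and the learned model act as

$$
\pi_i(o)=\mu_\pi(o)+e_i^\pi,\qquad
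P_i(s,a)=\mu_P(s,a)+\Sigma_P^{1/2}e_i,\qquad
E_i(s,a)=\mu_E(s,a)+\Sigma_E^{1/2}e_i .
$$

Here $e_i^\pi$ is the policy noise, and $P_i$ and $E_i$ share the sample $e_i\sim\mathcal N(0,I)$. If the model has randomness of its own, $E_i$ denotes its realization at step $i$.

**Abstract Interpretation.** An abstract value $z^\#$ stands for a set $\beta(z^\#)$, and $\alpha(Z)$ is an abstract value whose set contains $Z$. The abstract version $f^\#$ of an operation $f$ is *sound* if $z\in\beta(z^\#)$ implies $f(z)\in\beta(f^\#(z^\#))$, with inclusion in place of membership for set-valued $f$. We use no other property of the interpreter.

## 3 Problem Formulation

Fix a policy $\pi$ and an adversary $\nu$, for example the optimal one. The attacked trajectory is given by $a_i=\pi_i(\nu(s_i))$ and $s_{i+1}=P_i(s_i,a_i)$. Let $R$ be its expected reward. The model error at step $i$ is

$$w_i=P_i(s_i,a_i)-E_i(s_i,a_i).$$

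We say that step $i$ *fails* if $\|w_i\|$ exceeds the tolerance $\varepsilon_E$. Errors have norm at most $d_E$, and each step fails with probability at most $\delta_E$. The maps $\mu_E,\mu_\pi,r$ have Lipschitz bounds $L_E,L_\pi,L_r$. Put

$$
p=1-(1-\delta_E)^T,\qquad
G_T(q)=\sum_{i=0}^{T-1}\sum_{j=0}^{i-1}q^j=\frac{q^T+(1-q)T-1}{(1-q)^2},
$$

where the closed form applies for $q\ne1$.

The verifier returns the mean $\hat R^\#$ of $N$ independent copies of a score $R^\#$, which we take to have finite variance. Theorem 1 of [1] asserts that there is a constant $C$ such that, for every $\delta>0$, with probability at least $1-\delta$,

$$
R\ \ge\ \hat R^\#-\sqrt{\frac{\operatorname{Var}[R^\#]}{\delta N}}-pC. \tag{1}
$$

The appendix of [1] gives the value $C_0=L_r(1+L_\pi)\,d_E\,G_T(L_EL_\pi)$.

## 4 Certification Algorithm

To compute one score, the verifier samples $s_0$ and the noise, and sets $s_0^\#=\alpha(\{s_0\})$. For $i<T$ it applies the sound operations

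$$
\begin{aligned}
a_i^\#&=\pi_i^\#\big(B^\#(s_i^\#)\big),\qquad r_i^\#=r^\#(s_i^\#,a_i^\#),\\
s_{i+1}^\#&=E_i^\#(s_i^\#,a_i^\#)+\alpha(\{w:\|w\|\le\varepsilon_E\}).
\end{aligned}\tag{2}
$$

The score is $R^\#=\inf\beta\big(\sum_{i<T}r_i^\#\big)$. Following the proof in [1], we treat $r^\#$ as an abstraction of the true reward. Section 8 covers learned rewards.

## 5 Theoretical Analysis

We state the result here. Appendix B lists the assumptions formally and gives the proof. Define

$$
L=\max(1,L_\pi),\qquad K=L_r\,L\,G_T(L_EL),
$$

$$
\rho=\sup\{\|u\| : s+u\in B(s)\text{ and }s'+u\notin B(s')\text{ for some }s,s'\},
$$

with the conventions $\sup\emptyset=0$ and $0\cdot\infty=0$. Thus $\rho$ measures the perturbations that are allowed at some states but not at others. It never exceeds the attack radius. It is zero whenever $B(s)=s+U$ for a fixed set $U$, such as the norm balls used in [1].

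**Theorem 1.** *Suppose the model-error and Lipschitz bounds of Section 3 hold, and $s\in B(s)$ for all $s$. Then for every $\delta>0$, with probability at least $1-\delta$,*

$$
R\ \ge\ \hat R^\#-\sqrt{\frac{\operatorname{Var}[R^\#]}{\delta N}}-K(\delta_Ed_E+p\rho).
$$

The theorem yields the statement of [1] as follows.

First, $\delta_E\le p$, so (1) holds with $C=K(d_E+\rho)$ for every $B$ and every $L_\pi$.

Second, if $\rho=0$ and $L_\pi\ge1$, then $Kd_E\le C_0$. Hence (1) holds with the original constant, and even with $\delta_E$ in place of $p$. For small $\delta_E$, this gains a factor of about $T$. Any Lipschitz bound can be raised to satisfy $L_\pi\ge1$.

Third, [1] imposes its accuracy condition at every fixed state, action and noise value. If the model is read as nonrandom and $\delta_E<1$, each such event has probability one, so no step ever fails. Theorem 1 then applies with $\delta_E=0$ and gives (1) with $C_0$, indeed with $C=0$, for every $B$ and $L_\pi$.

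Outside the last two cases, (1) with the constant $C_0$ can be false, as we now show.

## 6 Evaluation

We examine the constant through two exactly solvable examples. In both, states and actions are real, $s_0=0$, $\Sigma_P=\Sigma_E=1$, the policy is deterministic, and the interpreter computes exact intervals.

The model is $E_i=P_i+\theta_i$, with independent $\theta_i\sim\mathrm{Bernoulli}(\delta_E)$ and $\delta_E>0$. It meets the accuracy condition at every state, action and noise value, with $\varepsilon_E=0$ and $d_E=1$. Taking $\delta_E=1$ makes it nonrandom.

To refute (1) with the constant $C_0$, it suffices to show that $\mathbb E[R^\#]-R>pC_0$. By the law of large numbers, the probability of (1) then tends to zero as $N\to\infty$.

**RQ1: Can the constant be reduced when $L_\pi<1$?** Take $B(s)=\{s\}$, $\mu_\pi=0$ and $\mu_P(s,a)=r(s,a)=s$. Set $L_E=L_r=1$ and choose any $L_\pi\in[0,1)$. Then $R=0$ and $R^\#=\sum_{i<T}\sum_{j<i}(e_j+\theta_j)$, so

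$$\mathbb E[R^\#]-R=\delta_E\,T(T-1)/2=K\delta_Ed_E .$$

The model-error term of Theorem 1 is attained. In contrast, $C_0\le T(1+L_\pi)/(1-L_\pi)$ grows only linearly in $T$, so it fails for long horizons.

**RQ2: Can $\rho$ be omitted?** Take $T=2$, $\mu_P=0$, $\mu_\pi(o)=o$ and $r(s,a)=a$, with all Lipschitz bounds equal to one. Then $C_0=2$. Let $B(s)=[s-M,s]$ for $s<0$ and $B(s)=\{s\}$ otherwise, so that $\rho=M$.

The optimal adversary gives $R=-M/2$. The score is $R^\#=z-M\mathbf 1[z<0]$, where $z=e_0+\theta_0$. Therefore

$$\mathbb E[R^\#]-R=\delta_E\big(1+M\Pr[-1\le e_0<0]\big).$$

This grows linearly in $\rho$. No constant that depends only on $T$, $d_E$ and the Lipschitz bounds can serve for all $B$.

## 7 Related Work

**Certified RL.** Zhang et al. [2] formulate state-adversarial MDPs, and Kumar et al. [9] certify cumulative reward by policy smoothing. The only earlier proof of the CAROL theorem that we know is that of Yang et al. [1]. We take from it the shared noise, the comparison with points of the abstract trace, and the Chebyshev step. We differ in using one comparison trajectory for all outcomes, which retains every admissible disturbance.

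The examples in Section 6 correspond to two steps of the second induction in [1]. That induction bounds the change in $\mu_E$ by the change in the action alone, and it evaluates the true action at $s_i$ rather than at $\nu(s_i)$.

**Model Error in RL.** Geometric accumulation of one-step errors in Lipschitz models is standard; see Venkatraman et al. [5] and Asadi et al. [4]. Our recursion is of this kind, applied only to the dropped disturbances.

Writing the true dynamics as a model plus a bounded input underlies the hallucinated control of Curi et al. [6, 7] and the reward lower bounds of Rothfuss et al. [8]. Those works assume that, with high probability, the error bound holds at all states at once. Ma et al. [10] calibrate model errors over whole trajectories to certify safety. For expected reward under norm-ball attacks, our proof needs only the failure probability of each step separately.

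## 8 Discussion

We have proved the soundness of CAROL's certificates by replaying the attacked episode in the model. Two variants follow by the same argument. If pairs carry the sum norm, replace $L$ by $1+L_\pi$. If $r^\#$ encloses an $L_r$-Lipschitz learned reward widened by $\varepsilon_E$, whose error also satisfies Assumption 3, then keeping or dropping that error in the same way adds $T\delta_Ed_E$ to the penalty.

Two limitations are shared with [1]. The accuracy condition must hold along attacked trajectories, which accuracy on training data does not ensure. The $N$ scores must also be independent, so $\delta_E$ cannot stand for the chance that one shared training run goes wrong. We do not address the separate claim in [1] that the training algorithm converges.

## References

[1] C. Yang, G. Anderson, S. Chaudhuri. Certifiably robust reinforcement learning through model-based abstract interpretation. arXiv:2301.11374, 2023.

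[2] H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

[3] P. Cousot, R. Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. POPL, 1977.

[4] K. Asadi, D. Misra, M. L. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.

[5] A. Venkatraman, M. Hebert, J. A. Bagnell. Improving multi-step prediction of learned time series models. AAAI, 2015.

[6] S. Curi, F. Berkenkamp, A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS, 2020.

[7] S. Curi, I. Bogunovic, A. Krause. Combining pessimism with optimism for robust and efficient model-based deep reinforcement learning. ICML, 2021.

[8] J. Rothfuss, B. Sukhija, T. Birchler, P. Kassraie, A. Krause. Hallucinated adversarial control for conservative offline policy evaluation. UAI, 2023.

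[9] A. Kumar, A. Levine, S. Feizi. Policy smoothing for provably robust reinforcement learning. ICLR, 2022.

[10] X. Ma, J. Wu, Y. Kantaros, Y. Vorobeychik. Conformal reachability for safe control in unknown environments. arXiv:2602.03799, 2026.

## A Symbols

| Meaning | Symbol |
|---|---|
| Attacked trajectory and its replay | $(s_i,a_i)$, $(s_i',a_i')$ |
| Attack offset and model error | $u_i$, $w_i$ |
| Tolerated and largest model error | $\varepsilon_E$, $d_E$ |
| Failure bounds per step and per episode | $\delta_E$, $p$ |
| Size of state-dependent perturbations | $\rho$ |

## B Proofs

The assumptions correspond, in order, to the five used in [1].

**Assumption 1.** The horizon is $T$. Our bound is nondecreasing in $T$, so an upper bound on the horizon also suffices.

**Assumption 2.** The environment and the model have the form given in Section 2.

**Assumption 3.** We have $\|w_i\|\le d_E$. Conditionally on which earlier steps failed, step $i$ fails with probability at most $\delta_E$.

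**Assumption 4.** The maps $\mu_E$, $\mu_\pi$ and $r$ are Lipschitz with bounds $L_E$, $L_\pi$ and $L_r$.

**Assumption 5.** Every state satisfies $s\in B(s)$.

The accuracy condition in [1] names no probability space, and its proof applies the condition afresh at each step. Assumption 3 makes this explicit. It implies that each step fails with probability at most $\delta_E$, and that some step fails with probability at most $p$.

**Theorem 1 (restated).** *Under Assumptions 1–5, let $\eta=\delta_Ed_E+p\rho$. For every $\delta>0$, with probability at least $1-\delta$,*

$$R\ \ge\ \hat R^\#-\sqrt{\operatorname{Var}[R^\#]/(\delta N)}-K\eta .$$

*Proof.* Put $u_i=\nu(s_i)-s_i$. The attacked trajectory is a run of the model with disturbances $u_i$ and $w_i$:

$$a_i=\pi_i(s_i+u_i),\qquad s_{i+1}=E_i(s_i,a_i)+w_i .$$

Define its replay, with the same noise, by $s_0'=s_0$ and

$$a_i'=\pi_i(s_i'+u_i'),\qquad s_{i+1}'=E_i(s_i',a_i')+w_i',$$

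where each disturbance is kept if it is admissible and dropped otherwise:

$$u_i'=u_i\,\mathbf 1\big[s_i'+u_i\in B(s_i')\big],\qquad w_i'=w_i\,\mathbf 1\big[\|w_i\|\le\varepsilon_E\big].$$

We always have $\|w_i'\|\le\varepsilon_E$ and, by Assumption 5, $s_i'+u_i'\in B(s_i')$. So every step of the replay is a concrete instance of the sound operations (2), and on every outcome

$$R^\#\le\sum_{i<T}r(s_i',a_i'). \tag{3}$$

The error $w_i$ is dropped only if step $i$ fails, so $\mathbb E\|w_i-w_i'\|\le\delta_Ed_E$. A dropped $u_i$ has norm at most $\rho$. It can be dropped only after a failure, because the two runs coincide until then. Hence $\mathbb E\|u_i-u_i'\|\le p\rho$. (For norm balls, no $u_i$ is ever dropped.)

Let $x_i=\mathbb E\|s_i-s_i'\|+\mathbb E\|u_i-u_i'\|$. Since $\pi_i$ is $L_\pi$-Lipschitz,

$$\mathbb E\|(s_i,a_i)-(s_i',a_i')\|\le Lx_i. \tag{4}$$

Since $E_i$ is $L_E$-Lipschitz, it follows that

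$$x_0=0,\qquad x_{i+1}\le L_EL\,x_i+\eta .$$

Thus $x_i\le\eta\sum_{j<i}(L_EL)^j$. By (3), (4) and the Lipschitz bound on $r$,

$$\mathbb E[R^\#]-R\ \le\ L_rL\sum_{i<T}x_i\ \le\ K\eta .$$

Finally, $\hat R^\#$ has mean $\mathbb E[R^\#]$ and variance $\operatorname{Var}[R^\#]/N$. By Chebyshev's inequality, with probability at least $1-\delta$,

$$\hat R^\#-\mathbb E[R^\#]\le\sqrt{\operatorname{Var}[R^\#]/(\delta N)} .$$

Adding the last two inequalities proves the theorem. ∎
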